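\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\D}{\mathrm d}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\CL}{C_{\mathsf{LSI}}}
\newcommand{\Cb}{\overline C}
\newcommand{\mm}{\,\|\,}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{The Worst-Case Log-Sobolev Constant of the\\ Finite-Particle Mean-Field Langevin Dynamics}
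\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kook, Zhang, Chewi, Erdogdu and Li sample from the minimizer of a convex, entropy-regularized energy by way of the stationary distribution of $N$ interacting particles in $\R^d$. Their guarantees depend on the log-Sobolev constant of this distribution. For energies with bounded gradient, they bound it by a quantity exponential in $d$ and doubly exponential in the interaction strength.
We determine how large this constant can be under only the three hypotheses of their propagation of chaos theorem: convexity, smoothness, and a log-Sobolev constant $\Cb$ for the proximal Gibbs measures.
With $\kappa$ the condition number, the constant is at most $\Cb/(1-10\kappa\sqrt d/N)$ once $N>10\kappa\sqrt d$. For any fixed, sufficiently large $\kappa$, for large $d$, and for all $N\ge16\kappa$, its worst-case value is $\Cb\exp(\Theta(\sqrt d/N+d/N^2))$.
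Thus order $\sqrt d$ particles are necessary and sufficient for a dimension-free inequality. It follows that the finite-particle isoperimetric hypothesis can be removed from their sampling guarantees for general functionals.
\end{abstract}

\section{Introduction}

Many problems in sampling and in the training of wide neural networks ask for the minimizer $\pi$ of an energy
\begin{equation}\label{eq:energy}\tag{$\mathsf{gE}$}
\mathcal E(\nu)=\F(\nu)+\frac{\sigma^2}{2}\int\log\nu\,\D\nu
\end{equation}
over probability measures on $\R^d$. When $\F$ is non-linear, $\pi$ is known only through a fixed-point equation. Kook, Zhang, Chewi, Erdogdu and Li~\cite{KZCEL} approach it through the explicit measure
\begin{equation}\label{eq:mu}
\mu^{1:N}(x)\propto\exp\Bigl(-\frac{2N}{\sigma^2}\,\F(\rho_x)\Bigr),\qquad
\rho_x=\frac1N\sum_{i=1}^N\delta_{x^i},\qquad x=(x^1,\dots,x^N)\in(\R^d)^N .
\end{equation}
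Propagation of chaos shows that one particle of $\mu^{1:N}$ has law close to $\pi$. A log-Sobolev inequality (LSI) for $\mu^{1:N}$ shows that standard samplers reach $\mu^{1:N}$ quickly.

For convex and smooth $\F$, the first step needs only an LSI, with some constant $\Cb$, for a family of measures on $\R^d$ called the proximal Gibbs measures. The second step is the bottleneck. The sampling guarantees of~\cite{KZCEL} take the LSI for $\mu^{1:N}$ as a separate hypothesis, and its constant enters their condition number. The main technical result of that paper verifies the hypothesis, uniformly in $N$, when the interaction has a bounded gradient. Later bounds~\cite{Wang,CNZ} are much smaller, but they also need extra hypotheses, and for general functionals they grow with $d$.

Two questions remain. \textbf{(1)} Do the hypotheses used for propagation of chaos already give an LSI for $\mu^{1:N}$ with constant close to $\Cb$? \textbf{(2)} How many particles does this take, and what happens with fewer? We answer both, with upper and lower bounds that match in their dependence on $d$ and $N$.

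\subsection{Contributions and Organization}

\paragraph{Sharp isoperimetry.}
Let $\kappa$ be the condition number defined in \S\ref{sec:results}. Theorem~\ref{thm:upper} bounds the ratio $\CL(\mu^{1:N})/\Cb$ in terms of $\kappa\sqrt d/N$. Theorem~\ref{thm:lower} shows that the bound is attained at fixed $\kappa$, up to constants in the exponent, on both sides of the threshold $N\asymp\sqrt d$. Table~\ref{tab} gives a comparison with earlier bounds.

\paragraph{Sampling.}
The number of particles used for propagation of chaos is above the threshold. The guarantees of~\cite{KZCEL} for general functionals therefore hold with no hypothesis on $\mu^{1:N}$. Our proof also shows that entropy almost tensorizes under $\mu^{1:N}$. This gives a sampler for $\mu^{1:N}$ whose cost is that of $\widetilde\cO(\kappa\sqrt d)$ full gradients. See \S\ref{sec:sampling}. All proofs are in the appendices.

\begin{table}[h]
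\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
\hline
\textbf{Source}&\textbf{Extra hypothesis}&\textbf{Range of $N$}&\textbf{Bound on $\CL(\mu^{1:N})$}\\\hline
\cite[Cor.~25]{KZCEL}&gradient bound $B$&$N\gtrsim\frac{\beta d}{\lambda}e^{8r}$&$\lesssim\frac{\sigma^2}{\lambda}\exp\cO\bigl(r+\frac{\beta d}{\lambda}e^{16r}\bigr)$\\
\cite[Thm.~2]{CNZ}&gradient bound $B$&$N\ge1$&$\lesssim\frac{\sigma^2}{\lambda}\exp\cO\bigl(r+\frac\beta\lambda(d+dr+r^2)\bigr)$\\
\cite[Thm.~1]{Wang}&Poincar\'e for conditionals&$N\gtrsim\kappa+\kappa^3$&$\lesssim(1+(\kappa+\kappa^2)d)\,\Cb$\\\hline
Theorem~\ref{thm:upper}(i)&none&$N>10\kappa\sqrt d$&$\le\Cb/(1-10\kappa\sqrt d/N)$\\
Theorem~\ref{thm:upper}(ii)&none&$N\ge16\kappa$&$\le\Cb\exp\cO_\kappa(\sqrt d/N+d/N^2)$\\
Theorem~\ref{thm:lower}&(worst case, $d$ large)&$N\ge1$&$\ge\Cb\exp\Omega(\sqrt d/N+d/N^2)$\\\hline
\end{tabular}
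\caption{\small Bounds for convex functionals, in the notation of \S\ref{sec:results}. Here $r=B^2/(\lambda\sigma^2)$.}\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Uniform log-Sobolev inequalities.}
Chen, Ren and Wang~\cite{CRW} obtained a defective LSI for $\mu^{1:N}$. Wang~\cite{Wang} made it tight with a Poincar\'e inequality, proved by the method of~\cite{GLWZ} under the assumption that the one-particle conditionals satisfy one. He asked whether the resulting dependence on $d$, and the loss that persists as $N\to\infty$, can be avoided~\cite[Remark~1]{Wang}. Chewi, Nitanda and Zhang~\cite{CNZ} refined the heat flow argument of~\cite{KZCEL}. Their result also gives a Lipschitz transport map, needs less spatial smoothness, and is dimension-free for two-layer networks. Non-convex energies are treated in~\cite{Mon24,BBD,Mon26}. The limit $N\to\infty$ for a fixed energy is the subject of a conjecture in~\cite{DGPS} and of the recent preprint~\cite{Limit}. We claim no priority for limiting statements. Our subject is the joint dependence on $N$ and $d$, for which we know of no earlier matching bounds.

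\paragraph{Origins of the methods.}
Otto and Reznikoff~\cite{OR} and Marton~\cite{Marton} pass from conditionals to the joint law under two-sided bounds on the interaction. The idea of tensorizing entropy with a triangular transport map, applied one coordinate at a time, is due to Ascolani, Lavenant and Zanella~\cite{ALZ}, who treat strongly log-concave measures. Lemma~\ref{lem:coupling} adapts their argument. Perturbation of an LSI by an unbounded potential goes back to Aida and Shigekawa~\cite{AS}. The principle that concentration and semi-convexity imply isoperimetry is developed in~\cite{Milman}. Recursive halving is a standard device for spectral gaps~\cite{BCC}, and our random midpoints resemble those of Ollivier and Villani~\cite{OlV} on the hypercube.

\section{Background and Notation}

We write $\mathcal P_2$ for the probability measures with finite second moment and $\W_p$ for the Wasserstein distances. As usual, $\KL(\nu\mm m)=\E_\nu\log\frac\nu m$, $\FI(\nu\mm m)=\E_\nu\norm{\nabla\log\frac\nu m}^2$ and $\Ent_m f=\E_m[f\log(f/\E_mf)]$. Constants in $\cO$ and $\lesssim$ are universal unless a subscript indicates otherwise.

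The log-Sobolev constant $\CL(m)$ is the least $C$ such that
\begin{equation}\label{eq:lsi}\tag{LSI}
\Ent_m(g^2)\le2C\,\E_m\norm{\nabla g}^2
\end{equation}
for all locally Lipschitz $g\in L^2(m)$. Equivalently, $\KL(\cdot\mm m)\le\frac C2\FI(\cdot\mm m)$. It suffices to check bounded Lipschitz $g$ with $\inf g>0$. We use the following standard facts~\cite{BGL}.
\begin{itemize}
\item \eqref{eq:lsi} implies Gaussian tails, the Poincar\'e inequality $\Var_mg\le C\,\E_m\norm{\nabla g}^2$, and Talagrand's inequality
\begin{equation}\label{eq:ti}\tag{TI}
\W_2^2(\nu,m)\le2C\,\KL(\nu\mm m)\le C^2\,\FI(\nu\mm m).
\end{equation}
\item An $\alpha$-strongly log-concave measure has $\CL\le1/\alpha$. Multiplying a density by $e^{-H}$ increases $\CL$ by a factor of at most $e^{\sup H-\inf H}$. Pushing forward by an $L$-Lipschitz map increases it by a factor of at most $L^2$.
\item \emph{Tightening.} If $\Ent_m(g^2)\le2C\,\E_m\norm{\nabla g}^2+D\,\E_mg^2$ for all $g$, and $m$ has Poincar\'e constant $C'$, then $\CL(m)\le C+(1+D/2)\,C'$~\cite[Proposition~5.1.3]{BGL}.
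\end{itemize}

Superscripts index particles. The vector $x^{-i}$ omits the $i$-th particle, $x^{<i}$ lists the first $i-1$, and $(y^i,x^{-i})$ is $x$ with $x^i$ replaced by $y^i$. The \emph{one-particle conditionals} of a measure $\mu$ on $(\R^d)^n$ are the laws $\mu^{i|-i}(\cdot\mid x^{-i})$. We set
\[
\mathsf D(\nu\mm\mu)=\sum_{i=1}^n\E_{X\sim\nu}\KL\bigl(\nu^{i|-i}(\cdot\mid X^{-i})\bigm\|\mu^{i|-i}(\cdot\mid X^{-i})\bigr).
\]

\subsection{The Particle System and Its Stationary Distribution}

Let $\F(\nu)=\F_0(\nu)+\frac\lambda2\int\norm\cdot^2\,\D\nu$ with $\lambda\ge0$. We suppose that $\F_0:\mathcal P_2(\R^d)\to\R$ has a first variation $\delta\F_0(\nu,\cdot)\in C^1(\R^d)$, so that
\[
\F_0(\nu')-\F_0(\nu)=\int_0^1\!\!\int\delta\F_0\bigl((1-t)\nu+t\nu',\cdot\bigr)\,\D(\nu'-\nu)\,\D t .
\]
The measure~\eqref{eq:mu} is stationary for the finite-particle mean-field Langevin dynamics
\[
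\D X^i_t=-\nabla\delta\F(\rho_{X_t},X^i_t)\,\D t+\sigma\,\D B^i_t,\qquad i=1,\dots,N.
\]
The \emph{proximal Gibbs measure} of $\nu$ is $\pi_\nu\propto\exp(-\frac2{\sigma^2}\delta\F(\nu,\cdot))$. The minimizer of~\eqref{eq:energy} satisfies $\pi=\pi_\pi$.

\section{Isoperimetry of the Finite-Particle Stationary Distribution}\label{sec:results}

\subsection{Upper and Lower Bounds}

Our hypotheses are Assumptions~5--7 of~\cite{KZCEL}. As in the proofs there, they apply to empirical measures too.

\begin{assumption}\label{as:cvx}
$\F_0$ is convex along linear interpolations in $\mathcal P_2(\R^d)$.
\end{assumption}
\begin{assumption}\label{as:smooth}
$\norm{\nabla\delta\F_0(\nu,x)-\nabla\delta\F_0(\nu',x')}\le\beta\,(\norm{x-x'}+\W_1(\nu,\nu'))$ for all $x,x',\nu,\nu'$.
\end{assumption}
\begin{assumption}\label{as:lsi}
For every $\nu\in\mathcal P_2(\R^d)$, the measure $\pi_\nu$ is well defined and $\CL(\pi_\nu)\le\Cb$.
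\end{assumption}

The two relevant parameters are
\[
\kappa=\frac{2\beta\Cb}{\sigma^2},\qquad\eta=\frac{\kappa\sqrt d}{N}.
\]

\begin{theorem}[Uniform LSI]\label{thm:upper}
Let Assumptions~\ref{as:cvx}--\ref{as:lsi} hold.
\begin{enumerate}
\item[(i)] If $N>10\kappa\sqrt d$, then
\[
\CL(\mu^{1:N})\le\frac{\Cb}{1-10\eta}.
\]
If $N\ge20\kappa\sqrt d$, then also $\KL(\nu\mm\mu^{1:N})\le(1+2\kappa/N)\,\mathsf D(\nu\mm\mu^{1:N})$ for all $\nu\ll\mu^{1:N}$.
\item[(ii)] If $N\ge16\kappa$, then $\CL(\mu^{1:N})\le\Cb\exp\bigl(\cO((1+\kappa)(\eta+\eta^2))\bigr)$.
\end{enumerate}
\end{theorem}

The factor $\Cb$ cannot be lowered, since $\mu^{1:N}=\pi^{\otimes N}$ when $\F_0$ is linear. Both terms in the exponent are also needed.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
There are universal constants $\kappa_0,d_0,c>0$ with the following property. For all $d\ge d_0$ and $N\ge1$, some functional satisfies Assumptions~\ref{as:cvx}--\ref{as:lsi} with $\kappa\le\kappa_0$ and has
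\[
\CL(\mu^{1:N})\ge\Cb\exp\Bigl(c\,\Bigl(\frac{\sqrt d}N+\frac d{N^2}\Bigr)\Bigr).
\]
\end{theorem}

\begin{corollary}[The Worst Case]\label{cor:worst}
Fix $\kappa\ge\kappa_0$. For all $d\ge d_0$ and $N\ge16\kappa$,
\[
\sup\,\log\frac{\CL(\mu^{1:N})}{\Cb}=\Theta_\kappa\Bigl(\frac{\sqrt d}N+\frac d{N^2}\Bigr),
\]
where the supremum is over functionals satisfying Assumptions~\ref{as:cvx}--\ref{as:lsi} with condition number at most $\kappa$.
\end{corollary}

The threshold has a geometric explanation. The interaction can change the variance of a particle by a factor $1-\Theta(1/N)$. In dimension $d$, this moves the thin shell that carries the particle inward by $\Theta(\sqrt d/N)$. A bottleneck placed on the new shell can be almost invisible to every proximal Gibbs measure.

\subsection{Technical Ingredients}

Convexity of $\F_0$ gives a one-sided bound on the interaction in the potential $U$ of $\mu^{1:N}$:
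\begin{equation}\label{eq:oneside}
U(y)-U(x)\ge\sum_i\bigl[U(y^i,x^{-i})-U(x)\bigr]-\frac\gamma2\norm{x-y}^2\qquad\text{for all }x,y,
\end{equation}
with $\gamma=2\beta/(\sigma^2N)$. The first ingredient turns this into tensorization of entropy.

\begin{proposition}[Tensorization]\label{prop:tensor}
Let $\mu\propto e^{-U}$ belong to $\mathcal P_2((\R^d)^n)$, where $U$ is continuous and satisfies~\eqref{eq:oneside} with $\gamma>0$. Suppose that all one-particle conditionals satisfy~\eqref{eq:lsi} with a constant $C<1/\gamma$. Then
\[
\KL(\nu\mm\mu)\le\frac{\mathsf D(\nu\mm\mu)}{1-\gamma C}\quad\text{for all }\nu\ll\mu,\qquad\text{and}\qquad\CL(\mu)\le\frac C{1-\gamma C}.
\]
\end{proposition}

The conditionals of $\mu^{1:N}$ are not proximal Gibbs measures, because each particle contributes to the empirical measure that acts on it. The second ingredient controls this discrepancy.

\begin{proposition}[Perturbation]\label{prop:perturb}
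Let $\tau$ be a positive density with $\CL(\tau)\le1$, and let $m=e^{-h}\tau\in\mathcal P_2(\R^d)$ with $h\in C^1$. Suppose that $\norm{\nabla h}\le\psi$, where $\psi$ is $b$-Lipschitz, $b\le1/4$, and $\norm\psi_{L^2(\tau)}\le\eta$.
\begin{enumerate}
\item[(a)] If $b\le\eta<1/9$, then $\CL(m)\le1/(1-9\eta)$.
\item[(b)] For all $\nu\in\mathcal P_2$, we have $\W_2^2(\nu,m)\le8\,\KL(\nu\mm m)+32\eta^2$.
\item[(c)] If $\log(1/m)+L\norm\cdot^2$ is convex for some $L\ge1$, then $\CL(m)\le\exp(\cO(L(1+\eta^2)))$.
\end{enumerate}
\end{proposition}

These two results give Theorem~\ref{thm:upper}(i). Below the threshold, the conditionals can have exponentially large constants, and the condition $\gamma C<1$ can fail. For that case we use a third ingredient, Lemma~\ref{lem:half}, which bounds the spectral gap of the chain that resamples half of the particles.

\section{Consequences for Sampling}\label{sec:sampling}

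In this section we enlarge $\beta$, if necessary, so that $\lambda\le\beta$ and $\kappa\ge1$. A \emph{query} is one evaluation of $\nabla\delta\F(\rho_x,x^i)$, so a gradient of $\log\mu^{1:N}$ costs $N$ queries.

Under Assumptions~\ref{as:cvx}--\ref{as:lsi}, \cite[Theorem~5]{KZCEL} gives
\begin{equation}\label{eq:poc}
\KL(\mu^1\mm\pi)\le17\kappa d/N\qquad\text{for }N\ge80\kappa,
\end{equation}
where $\mu^1$ is the law of the first particle. For accuracy $\varepsilon\le1$ one therefore takes $N=\lceil80\kappa d/\varepsilon^2\rceil$. Theorem~\ref{thm:upper}(i) then gives $\CL(\mu^{1:N})\le2\Cb$. Hence the last two rows of~\cite[Table~1]{KZCEL} hold without Assumption~9 of that paper, and with a condition number that involves only $\Cb$.

Tensorization of entropy also allows us to update one particle at a time.

\medskip
\noindent\textbf{Algorithm 1.} Draw $X\sim\mathcal N(0,\Cb I_{dN})$. Repeat $J$ times: choose $i$ uniformly, and replace $X^i$ by a draw from $\mu^{i|-i}(\cdot\mid X^{-i})$ computed with a high-accuracy sampler on $\R^d$. Output $X$.

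\begin{theorem}[Sampling]\label{thm:sampling}
Let Assumptions~\ref{as:cvx}--\ref{as:lsi} hold, let $\varepsilon\in(0,1/2)$, and let $R\ge1$ be a known bound with $\int\norm\cdot^2\D\pi\le R^2\Cb$. For any $N\ge20\kappa\sqrt d$, Algorithm~1 can be implemented with $\widetilde\cO(N\kappa\sqrt d)$ queries so that its output is within $\varepsilon$ of $\mu^{1:N}$ in total variation. In particular, $\widetilde\cO(\kappa^2d^{3/2}/\varepsilon^2)$ queries give a sample within $\varepsilon$ of $\pi$ in total variation. Here $\widetilde\cO$ hides powers of $\log(Nd\kappa R/\varepsilon)$.
\end{theorem}

For comparison, \cite{KZCEL} uses $\widetilde\cO(\kappa_N^{5/2}d^{3/2}/\varepsilon^3)$ queries, where $\kappa_N=2\beta\max\{\Cb,\CL(\mu^{1:N})\}/\sigma^2$. Their guarantee is in the stronger sense of $\sqrt{\KL}$. We do not claim that our query bound is optimal.

\begin{example}[Bounded Gradients]
Suppose that Assumptions~\ref{as:cvx} and~\ref{as:smooth} hold, $\lambda>0$, and $\norm{\nabla\delta\F_0}\le B$. This is the setting of the uniform LSI in~\cite{KZCEL}, and it covers their two-layer networks. An $L$-Lipschitz perturbation of an $\alpha$-strongly convex potential has $\CL\le\alpha^{-1}\exp(L^2/\alpha+4L/\sqrt\alpha)$~\cite[Theorem~1.4]{BP}. With $r=B^2/(\lambda\sigma^2)$, we may therefore take
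\[
\Cb=\frac{\sigma^2}{2\lambda}\exp\bigl(2r+4\sqrt{2r}\bigr).
\]
Theorem~\ref{thm:upper}(i) replaces the doubly exponential bound of~\cite{KZCEL} by $2\Cb$, over a larger range of $N$.
\end{example}

\section{Conclusion}

For convex energies, the hypotheses behind propagation of chaos also control the isoperimetry of the particle system. At a fixed condition number, the worst-case loss is $\exp(\Theta(\sqrt d/N+d/N^2))$. We have not determined the optimal dependence on $\kappa$. In particular, we do not know whether the threshold $\kappa\sqrt d$ is sharp as $\kappa\to\infty$, and our upper bounds do not cover all $N<16\kappa$.

\begin{thebibliography}{KZC+24}\small
\bibitem[AS94]{AS} S.~Aida and I.~Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. \emph{J.\ Funct.\ Anal.}, 1994.
\bibitem[ALZ24]{ALZ} F.~Ascolani, H.~Lavenant and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
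\bibitem[BGL14]{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[BBD25]{BBD} R.~Bauerschmidt, T.~Bodineau and B.~Dagallier. A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. arXiv:2503.24372.
\bibitem[BCC02]{BCC} L.~Bertini, N.~Cancrini and F.~Cesi. The spectral gap for a Glauber-type dynamics in a continuous gas. \emph{Ann.\ Inst.\ H.~Poincar\'e Probab.\ Statist.}, 2002.
\bibitem[BP24]{BP} G.~Brigati and F.~Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. Preprint, 2024.
\bibitem[CCDR26]{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\bibitem[CRW22]{CRW} F.~Chen, Z.~Ren and S.~Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
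\bibitem[CNZ24]{CNZ} S.~Chewi, A.~Nitanda and M.~S.~Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
\bibitem[DGPS23]{DGPS} M.~Delgadino, R.~Gvalani, G.~Pavliotis and S.~Smith. Phase transitions, logarithmic Sobolev inequalities, and uniform-in-time propagation of chaos for weakly interacting diffusions. \emph{Comm.\ Math.\ Phys.}, 2023.
\bibitem[GLWZ22]{GLWZ} A.~Guillin, W.~Liu, L.~Wu and C.~Zhang. Uniform Poincar\'e and logarithmic Sobolev inequalities for mean field particle systems. \emph{Ann.\ Appl.\ Probab.}, 2022.
\bibitem[KMP24]{KMP} K.~Khudiakova, J.~Maas and F.~Pedrotti. $L^\infty$-optimal transport of anisotropic log-concave measures and exponential convergence in Fisher's infinitesimal model. Preprint, 2024.
\bibitem[KZC+24]{KZCEL} Y.~Kook, M.~S.~Zhang, S.~Chewi, M.~A.~Erdogdu and M.~Li. Sampling from the mean-field stationary distribution. \emph{COLT}, 2024.
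\bibitem[LS88]{LS} G.~Lawler and A.~Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. \emph{Trans.\ Amer.\ Math.\ Soc.}, 1988.
\bibitem[Mar13]{Marton} K.~Marton. An inequality for relative entropy and logarithmic Sobolev inequalities in Euclidean spaces. \emph{J.\ Funct.\ Anal.}, 2013.
\bibitem[Mil10]{Milman} E.~Milman. Isoperimetric and concentration inequalities: equivalence under curvature lower bound. \emph{Duke Math.\ J.}, 2010.
\bibitem[Mon24]{Mon24} P.~Monmarch\'e. Uniform log-Sobolev inequalities for mean field particles beyond flat-convexity. arXiv:2409.17901.
\bibitem[Mon26]{Mon26} P.~Monmarch\'e. Equivalence between $N$-particle log-Sobolev inequalities and non-linear \L ojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.
\bibitem[OV12]{OlV} Y.~Ollivier and C.~Villani. A curved Brunn--Minkowski inequality on the discrete hypercube. \emph{SIAM J.\ Discrete Math.}, 2012.
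\bibitem[OR07]{OR} F.~Otto and M.~Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. \emph{J.\ Funct.\ Anal.}, 2007.
\bibitem[Pre26]{Limit} \emph{The mean-field limit of the log Sobolev constant}. Preprint, arXiv:2612.41399.
\bibitem[Vil09]{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem[Wan24]{Wang} S.~Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.
\end{thebibliography}

\appendix

\section{Tensorization by Transport}

\begin{lemma}[Triangular Coupling]\label{lem:coupling}
Let $\mu\propto e^{-U}$ belong to $\mathcal P_2((\R^d)^n)$, where $U$ is continuous and satisfies~\eqref{eq:oneside}. Let $\nu=f\mu$ and $\tilde\nu=\tilde f\mu$ be probability measures with $f$, $1/f$ and $\tilde f$ bounded. There is a coupling $X\sim\nu$, $Y\sim\tilde\nu$ with the following properties.
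\begin{enumerate}
\item[(a)] Given $(X^{<i},Y^{<i})$, the law of $X^i$ is $p_i=\nu(\cdot\mid X^{<i})$ and the law of $Y^i$ is $q_i=\tilde\nu(\cdot\mid Y^{<i})$.
\item[(b)] Let $r_i$ and $r_i'$ be the laws of $X^i$ and of $Y^i$ given $X^{-i}$. Then $\E\norm{X-Y}^2=\sum_i\E\W_2^2(r_i,r_i')$.
\item[(c)] With $m_i=\mu^{i|-i}(\cdot\mid X^{-i})$,
\[
\KL(\nu\mm\mu)+\sum_i\E\KL(r_i'\mm m_i)\le\KL(\tilde\nu\mm\mu)+\mathsf D(\nu\mm\mu)+\frac\gamma2\,\E\norm{X-Y}^2<\infty .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $X\sim\nu$ and define successively $Y^i=T_i(X^i)$, where $T_i$ is the Brenier map from $p_i$ to $q_i$. These maps can be chosen measurably in $X^{<i}$~\cite[Corollary~5.22]{Villani}. This gives~(a), and hence $Y\sim\tilde\nu$.

Given $X^{-i}$, the objects $p_i,q_i,T_i$ are fixed, and $r_i'=(T_i)_\#r_i$. Also $r_i\ll p_i$, since $p_i$ is a positive density. The map $T_i$ is the gradient of a convex function, so it is optimal from $r_i$ to $r_i'$ as well. This gives~(b).

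As $q_i$ has a density, $T_i$ has a measurable inverse almost everywhere. It sends $p_i$ to $q_i$ and $r_i$ to $r_i'$, so almost surely $(r_i'/q_i)(Y^i)=(r_i/p_i)(X^i)$. Multiplying over $i$ gives the identity below, and~\eqref{eq:oneside} gives the inequality:
\[
\prod_i\frac{r_i'(Y^i)}{r_i(X^i)}=\frac{\tilde\nu(Y)}{\nu(X)},\qquad
\prod_i\frac{m_i(Y^i)}{m_i(X^i)}=e^{-\sum_i[U(Y^i,X^{-i})-U(X)]}\ge\frac{\mu(Y)}{\mu(X)}\,e^{-\frac\gamma2\norm{X-Y}^2}.
\]
Divide and take logarithms:
\[
\log f(X)+\sum_i\log\frac{r_i'}{m_i}(Y^i)\le\log\tilde f(Y)+\sum_i\log\frac{r_i}{m_i}(X^i)+\frac\gamma2\norm{X-Y}^2 .
\]
The right side and $\log f(X)$ are integrable. The negative part of $\log(r_i'/m_i)(Y^i)$ has mean at most $1/e$. Taking expectations proves~(c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tensor}]
First let $f=\D\nu/\D\mu$ and $1/f$ be bounded, and apply Lemma~\ref{lem:coupling} with $\tilde\nu=\mu$. Put $K_i=\KL(r_i\mm m_i)$ and $K_i'=\KL(r_i'\mm m_i)$. The triangle inequality, \eqref{eq:ti} and Young's inequality give
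\[
\frac\gamma2\W_2^2(r_i,r_i')\le\gamma C\bigl(\sqrt{K_i}+\sqrt{K_i'}\bigr)^2\le\frac{\gamma C}{1-\gamma C}K_i+K_i' .
\]
Insert this in (b) and (c). The terms $\E K_i'$ cancel, and $\sum_i\E K_i=\mathsf D(\nu\mm\mu)$. This proves the first claim for such $f$. The conditional LSIs give $\mathsf D(\nu\mm\mu)\le\frac C2\FI(\nu\mm\mu)$, and the bound on $\CL(\mu)$ follows.

For general $f$, write the claim as $(1-\gamma C)\Ent_\mu f\le\sum_i\E_\mu\Ent_{\mu^{i|-i}}f$, and apply it to $f$ clipped to $[1/k,k]$. We have $\Ent_mf=\inf_{c>0}\E_m\int_c^f\frac{f-s}s\,\D s$, and the inner integral does not increase when both $f$ and $c$ are clipped. So clipping does not increase the right side. Let $k\to\infty$ and use Fatou's lemma on the left.
\end{proof}

\section{Perturbation of the Log-Sobolev Inequality}

We prove Proposition~\ref{prop:perturb}. Let $\nu\in\mathcal P_2$ and $w=\W_2(\nu,\tau)$, and couple $X\sim\nu$ and $Y\sim\tau$ optimally. Since $\psi$ is $b$-Lipschitz, $|h(X)-h(Y)|\le\psi(Y)\norm{X-Y}+\frac b2\norm{X-Y}^2$. Therefore
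\begin{equation}\label{eq:basic}
\norm\psi_{L^2(\nu)}\le\eta+bw,\qquad\E|h(X)-h(Y)|\le\eta w+\tfrac b2w^2 .
\end{equation}
Let $\bar h=\E_\tau h=\KL(\tau\mm m)\ge0$. By \eqref{eq:ti}, \eqref{eq:basic} and $b\le1/4$,
\begin{equation}\label{eq:kllower}
\KL(\nu\mm m)=\KL(\nu\mm\tau)+\E_\nu h\ge\bar h+\tfrac38w^2-\eta w .
\end{equation}
Taking $\nu=m$ shows that $\bar h\le\eta^2$. The Poincar\'e inequality for $\tau$ then gives $\E_\tau|h|\le\eta+\eta^2$.

\subsection{Small Perturbations: Part (a)}

Let $\phi(r)=r^2\log r^2-r^2+1$ for $r\ge0$. From $r\log r\ge r-1$ we get $\phi(r)\ge(r-1)^2$. We claim that for $r\ge0$, $h\in\R$ and $s=(r-1)e^{-h/2}$,
\begin{equation}\label{eq:pointwise}
e^{-h}\phi(r)\le\phi\bigl((1+s)_+\bigr)+s^2|h| .
\end{equation}
This is trivial for $r=1$. Otherwise put $t=r-1$ and $k(t)=\phi(1+t)/t^2$, so that the left side is $s^2k(t)$. We compute
\[
tk'(t)=\frac{2\,(r^2-1-2r\log r)}{(r-1)^2}\in[-2,2],
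\]
where the bounds follow from $r-1\le r\log r\le r(r-1)$. The numbers $s$ and $t$ have the same sign, and $|\log(s/t)|=|h|/2$. If $s\ge-1$, then $k(t)\le k(s)+|h|$, which is~\eqref{eq:pointwise}. If $s<-1$, then $k(t)\le k(-1)-2\log|t|=1+|h|-\log s^2$. Now~\eqref{eq:pointwise} follows from $s^2(1-\log s^2)\le1=\phi(0)$.

Let $g$ be bounded and Lipschitz with $\inf g>0$. The continuous function $a\mapsto\E_\tau(1+(ag-1)e^{-h/2})_+^2$ is less than $1$ at $a=0$ and tends to infinity as $a\to\infty$. After rescaling $g$, we may thus assume that $s=(g-1)e^{-h/2}$ satisfies $\E_\tau(1+s)_+^2=1$. Define the finite quantities
\[
\mathsf A=\E_m\phi(g),\qquad P=\norm s_{L^2(\tau)},\qquad Q=\norm{\nabla s}_{L^2(\tau)},\qquad G=\norm{\nabla g}_{L^2(m)} .
\]
Then $\Ent_m(g^2)\le\mathsf A$ and $P^2=\E_m(g-1)^2\le\mathsf A$. We may assume $P>0$. The measure $\nu=s^2\tau/P^2$ has $w\le2Q/P$ by~\eqref{eq:ti}. Hence \eqref{eq:basic} and $b\le\eta\le1$ give
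\[
\norm{s\psi}_{L^2(\tau)}\le\eta(P+2Q),\qquad
\E_\tau[s^2|h|]\le2\eta P^2+2\eta PQ+2\eta Q^2\le3\eta(P^2+Q^2).
\]
By our normalization and the LSI for $\tau$, we have $\E_\tau\phi((1+s)_+)=\Ent_\tau((1+s)_+^2)\le2Q^2$. Integrating~\eqref{eq:pointwise} against $\tau$ now yields $\mathsf A\le2Q^2+3\eta(\mathsf A+Q^2)$. Thus
\[
\mathsf A\le\frac{2+3\eta}{1-3\eta}\,Q^2\le4Q^2,
\]
and in particular $P\le2Q$. Finally, $\nabla s=e^{-h/2}\nabla g-\frac12s\nabla h$ gives $Q\le G+\frac12\norm{s\psi}_{L^2(\tau)}\le G+2\eta Q$. We conclude that
\[
\Ent_m(g^2)\le\frac{2+3\eta}{(1-3\eta)(1-2\eta)^2}\,G^2\le\frac{2G^2}{1-9\eta}.
\]

\subsection{Large Perturbations: Parts (b) and (c)}

Since $\eta w\le w^2/8+2\eta^2$, \eqref{eq:kllower} gives $\W_2^2(\nu,\tau)\le4\KL(\nu\mm m)+8\eta^2$. Apply this to $\nu$ and to $m$. The triangle inequality then proves~(b).

For (c), we first prove a defective LSI. Let $\nu=g^2m$ be a probability measure with $g$ bounded and Lipschitz. Put $I=\FI(\nu\mm m)$ and $z=\FI(\nu\mm\tau)^{1/2}<\infty$, so that $w\le z$. By~\eqref{eq:basic}, $z\le\sqrt I+\eta+z/4$. Hence
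\[
\KL(\nu\mm m)\le\tfrac12z^2+\bar h+\eta z+\tfrac18z^2\le z^2+2\eta^2\le4I+6\eta^2 .
\]
In other words,
\begin{equation}\label{eq:deflsi}
\Ent_m(g^2)\le16\,\E_m\norm{\nabla g}^2+6\eta^2\,\E_mg^2 .
\end{equation}

Next let $g\ge0$ be bounded and Lipschitz, with $\E_mg^2=1$ and $m(g=0)\ge1/2$. We show that
\begin{equation}\label{eq:gap1}
\E_m\norm{\nabla g}^2\ge\exp\bigl(-\cO(L(1+\eta^2))\bigr).
\end{equation}
We may assume that the left side is at most $1$. By~\eqref{eq:deflsi} and~(b), the measures $\nu=g^2m$ and $\tilde\nu=m(\cdot\mid g=0)$ satisfy $\W_2^2(\nu,\tilde\nu)\lesssim1+\eta^2$. Convolve both with $\mathcal N(0,\frac1{4L}I_d)$, and let $\mathsf H=\int\sqrt{p\tilde p}$ be the Hellinger affinity of the resulting densities. The affinity is jointly concave, and for two such Gaussians centered at $x$ and $x'$ it equals $e^{-L\norm{x-x'}^2/2}$. An optimal coupling and Jensen's inequality therefore give $\mathsf H^2\ge\exp(-L\W_2^2(\nu,\tilde\nu))$.

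For an upper bound on $\mathsf H$, let $X\sim m$ and let $Y$ be $X$ plus independent $\mathcal N(0,\frac1{4L}I_d)$ noise. Writing $g$ for $g(X)$,
\[
\mathsf H^2=\frac{\bigl(\E\sqrt{\E[g^2\mid Y]\,\Pb(g=0\mid Y)}\bigr)^2}{m(g=0)}\le2\,\E\Var(g\mid Y)\le\E_m\norm{\nabla g}^2 .
\]
The first inequality uses $(\E g)^2\le\E[g^2]\,\Pb(g\ne0)$ conditionally on $Y$. The second holds because the law of $X$ given $Y$ is $2L$-strongly log-concave. This proves~\eqref{eq:gap1}.

Apply~\eqref{eq:gap1} to the normalized positive and negative parts of a function minus its median. It follows that $m$ has Poincar\'e constant $\exp(\cO(L(1+\eta^2)))$. Tightening~\eqref{eq:deflsi} proves~(c).\qed

\section{Proof of the Upper Bounds}\label{app:upper}

Multiplying $\F$ by $2/\sigma^2$ and rescaling space, we assume $\sigma^2=2$, $\Cb=1$ and $\beta=\kappa>0$. Put $U(x)=N\F(\rho_x)$ and $\gamma=\kappa/N$, so that $\eta=\gamma\sqrt d$.

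\subsection{Consequences of Convexity and Smoothness}

The function $\delta\F((1-t)\nu+t\nu',\cdot)-\delta\F(\nu,\cdot)$ is $\kappa t\W_1(\nu,\nu')$-Lipschitz. Convexity and Kantorovich duality therefore give
\begin{equation}\label{eq:bregman}
0\le\F(\nu')-\F(\nu)-\int\delta\F(\nu,\cdot)\,\D(\nu'-\nu)\le\frac\kappa2\W_1^2(\nu,\nu').
\end{equation}
With $\Delta_i=\delta\F(\rho_x,y^i)-\delta\F(\rho_x,x^i)$, this yields
\[
U(y)-U(x)\ge\sum_i\Delta_i,\qquad0\le U(y^i,x^{-i})-U(x)-\Delta_i\le\frac\gamma2\norm{x^i-y^i}^2 .
\]
Together these prove~\eqref{eq:oneside}. The first bounds $e^{-U}$ by a multiple of a product of proximal Gibbs measures. Thus $\mu^{1:N}$ and all its conditionals are well defined and lie in $\mathcal P_2$. The second shows that $\nabla_iU(x)=\nabla\delta\F(\rho_x,x^i)$. So $\nabla U$ is Lipschitz and $U$ grows at most quadratically.

\begin{lemma}[Conditionals]\label{lem:cond}
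If $\gamma\le1/4$, every one-particle conditional $m$ of $\mu^{1:N}$ satisfies the hypotheses of Proposition~\ref{prop:perturb} with $b=\gamma$, $\eta=\gamma\sqrt d$ and $L=1+\kappa$.
\end{lemma}

\begin{proof}
Fix $x^{-i}$, and let $\tau_z$ be the proximal Gibbs measure of $\rho_{(z,x^{-i})}$. By \eqref{eq:ti} and Assumption~\ref{as:smooth}, $\W_2(\tau_z,\tau_{z'})\le\gamma\norm{z-z'}$. So the map sending $z$ to the mean of $\tau_z$ is a contraction. Let $z$ be its fixed point, and write $m=e^{-h}\tau_z$. Then
\[
\norm{\nabla h(y)}=\norm{\nabla\delta\F(\rho_{(y,x^{-i})},y)-\nabla\delta\F(\rho_{(z,x^{-i})},y)}\le\gamma\norm{y-z}=:\psi(y).
\]
The Poincar\'e inequality gives $\norm\psi_{L^2(\tau_z)}\le\gamma\sqrt d$. Lastly, $\log(1/m)-\frac\lambda2\norm\cdot^2$ has a $2\kappa$-Lipschitz gradient.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(i)]
Here $\gamma\le\eta<1/10$. By Lemma~\ref{lem:cond} and Proposition~\ref{prop:perturb}(a), Proposition~\ref{prop:tensor} applies with $C=1/(1-9\eta)$. It gives $\CL(\mu^{1:N})\le1/(1-9\eta-\gamma)\le1/(1-10\eta)$. If $\eta\le1/20$, the tensorization constant is $1+\gamma/(1-9\eta-\gamma)\le1+2\gamma$.
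\end{proof}

\subsection{Resampling Half of the Particles}

Assume from now on that $\gamma\le1/16$. By Lemma~\ref{lem:cond} and Proposition~\ref{prop:perturb}(b), every one-particle conditional $m$ satisfies
\begin{equation}\label{eq:deft}
\W_2^2(\cdot,m)\le8\,\KL(\cdot\mm m)+32\eta^2 .
\end{equation}

Let $\mu$ be the law of $n\ge2$ particles under $\mu^{1:N}$, given arbitrary positions of the other $N-n$. Its potential still satisfies~\eqref{eq:oneside}. Group the $n$ free indices into pairs, with possibly one left over. Using independent fair coins, form a set $S$ by choosing one index from each pair, and including the leftover index with probability $1/2$. Then $|S|\le\lceil n/2\rceil$, and the complement $S^c$ among the free indices has the same law as $S$.

\begin{lemma}[Random Midpoints]\label{lem:mid}
Let $\tilde\nu$ have bounded density with respect to $\mu$. Put $\ell=\KL(\tilde\nu\mm\mu)$ and $D=16\gamma n\eta^2$. There is a coupling $X\sim\mu$, $Y\sim\tilde\nu$, independent of $S$, such that the law $\nu_S$ of $Z=(X^S,Y^{S^c})$ given $S$ satisfies
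\[
\E_S\KL(\nu_S\mm\mu)\le\tfrac34\ell+D .
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:coupling} with $\nu=\mu$, so that $r_i=m_i$. Parts (b) and (c) and~\eqref{eq:deft} give $\E\norm{X-Y}^2\le8\ell+4\gamma\,\E\norm{X-Y}^2+32n\eta^2$. Hence
\begin{equation}\label{eq:cost}
\E\norm{X-Y}^2\le16\ell+64n\eta^2 .
\end{equation}

Fix $X$ and $Y$, and reveal the coins one at a time. Include the fixed particles in all empirical measures. The conditional expectations of $\rho_Z$ form a martingale of probability measures, which starts at $(\rho_X+\rho_Y)/2$. The step for a pair $\{i,j\}$ has $\W_1$-length at most $(\norm{X^i-Y^i}+\norm{X^j-Y^j})/(2N)$. For the leftover index, the same bound holds with a single term. Apply the upper bound in~\eqref{eq:bregman} at each step, where the linear term has mean zero, and then use convexity. We obtain
\[
\E_SU(Z)\le\tfrac12U(X)+\tfrac12U(Y)+\tfrac\gamma4\norm{X-Y}^2 .
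\]

Let $\mathsf h$ denote differential entropy. The entropies of $X$ and $Y$ are finite, and so are their conditional entropies below, since second moments are finite. Conditioning reduces entropy. So for fixed $S$, Lemma~\ref{lem:coupling}(a) gives
\[
\mathsf h(Z)\ge\sum_i\mathsf h(Z^i\mid X^{<i},Y^{<i})=\sum_{i\in S}\mathsf h(X^i\mid X^{<i})+\sum_{i\in S^c}\mathsf h(Y^i\mid Y^{<i}).
\]
The average of the right side over $S$ is $\frac12\mathsf h(X)+\frac12\mathsf h(Y)$. Combining energy and entropy, $\E_S\KL(\nu_S\mm\mu)\le\frac\ell2+\frac\gamma4\E\norm{X-Y}^2$. Now use~\eqref{eq:cost} and $\gamma\le1/16$.
\end{proof}

\begin{lemma}[Halving]\label{lem:half}
For $f\in L^2(\mu)$ and $X\sim\mu$, we have $\Var_\mu f\le e^{\cO(1+D)}\,\E_S\E\Var(f(X)\mid X^{S^c})$.
\end{lemma}

\begin{proof}
The expectation on the right is the Dirichlet form of the reversible chain that resamples the particles in $S$. Take a set $A$ with $a=\mu(A)\in(0,1/2]$, and put $a_S(x)=\mu(A\mid x^{S^c})$. The flow out of $A$ is $Q=\E_S\E_\mu[a_S(1-a_S)]$. Cheeger's inequality~\cite{LS} bounds the spectral gap below by $\frac18(\inf_AQ/a)^2$. So it suffices to show that $Q\ge a\,e^{-\cO(1+D)}$. Apply Lemma~\ref{lem:mid} to $\tilde\nu=\mu(\cdot\mid A)$, for which $\ell=\log(1/a)$.

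\emph{Small sets: $\ell\ge16(1+D)$.} The law of $Z^{S^c}=Y^{S^c}$ has density $a_S/a$ with respect to the corresponding marginal of $\mu$. By data processing, $\E\log(a_S(Y)/a)\le\frac34\ell+D$. The negative part of this logarithm has mean at most $1$. Thus
\[
(\ell-\log2)\,\Pb\bigl(a_S(Y)>\tfrac12\bigr)\le\tfrac34\ell+D+1\le\tfrac{13}{16}\ell .
\]
So this probability is at most $13/15$, and $Q=a\,\E[1-a_S(Y)]\ge a/15$.

\emph{Large sets: $\ell<16(1+D)$.} Let $B_S$ be the symmetric difference of $A$ and $\{a_S>1/2\}$. Then $\E_S\mu(B_S)=\E_S\E_\mu\min\{a_S,1-a_S\}\le2Q$. We have $Y\in A$, $a_S(Y)=a_S(Z)$ and $a_{S^c}(Z)=a_{S^c}(X)$. So if none of the events
\[
Y\in B_S,\qquad Z\in B_S,\qquad Z\in B_{S^c},\qquad X\in B_{S^c}
\]
occurs, then $X\in A$. Since $\Pb(X\in A)\le1/2$, one of the four events has probability at least $1/8$. The laws of $(S,X)$, $(S,Y)$ and $(S,Z)$ have relative entropy at most $\ell+D$ with respect to $\mathrm{law}(S)\otimes\mu$. Under that product measure, each of the four events has mass at most $2Q$. The inequality $p(E)\log(1/q(E))\le\KL(p\mm q)+\log2$ now gives $\log\frac1{2Q}\le8(\ell+D+1)\le136(1+D)$.
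\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(ii)]
For $\eta\le1/20$ the claim follows from~(i). It therefore suffices to prove $\CL(\mu^{1:N})\le e^{\cO(M)}$ with $M=(1+\kappa)(1+\eta^2)$. By Lemma~\ref{lem:cond} and Proposition~\ref{prop:perturb}(c), the one-particle conditionals satisfy~\eqref{eq:lsi} with a constant $C_1=e^{\cO(M)}$. If $\gamma C_1\le1/2$, Proposition~\ref{prop:tensor} finishes the proof. Otherwise $N<2\kappa C_1$, so that $\log N=\cO(M)$.

Apply Lemma~\ref{lem:half} to $\mu^{1:N}$, then to the conditional laws of the resampled particles, and so on until one particle is free. There are at most $\lceil\log_2N\rceil$ rounds. In round $k=0,1,\dots$, at most $\lceil N/2^k\rceil\le2N/2^k$ particles are free. The values of $D$ thus sum to at most $64\kappa\eta^2$. For $X\sim\mu^{1:N}$ we obtain the Poincar\'e inequality
\[
\Var f(X)\le e^{\cO(1+\log N+\kappa\eta^2)}\sum_i\E\Var(f(X)\mid X^{-i})\le e^{\cO(M)}\,\E\norm{\nabla f(X)}^2 .
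\]

Now repeat the proof of Proposition~\ref{prop:tensor}, with~\eqref{eq:deft} in place of~\eqref{eq:ti}. In the notation used there, $\frac\gamma2\W_2^2(r_i,r_i')\le K_i+K_i'+64\gamma\eta^2$. Hence, for densities bounded above and below,
\[
\KL(\nu\mm\mu^{1:N})\le2\,\mathsf D(\nu\mm\mu^{1:N})+64\kappa\eta^2\le C_1\FI(\nu\mm\mu^{1:N})+64\kappa\eta^2 .
\]
Tightening this defective LSI with the Poincar\'e inequality gives $\CL(\mu^{1:N})\le e^{\cO(M)}$.
\end{proof}

\section{Proof of the Lower Bound}

\subsection{A Barrier Inside the Gaussian Shell}

Take $\sigma^2=2$ and $\lambda=1$. Write $x=(u,v)\in\R\times\R^n$ with $n=d-1$. Fix smooth functions $\chi,\zeta:\R\to[0,1]$ as follows. The function $\chi$ is even, equals $1$ on $[-\frac14,\frac14]$, vanishes outside $[-\frac12,\frac12]$, and has $|\chi'|\le5$. The function $\zeta$ vanishes on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $|\zeta'|\le2$. For $t\ge4$ and $T=250t\le\sqrt n/8$, define
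\[
H(u,v)=t^2\,\chi\Bigl(\frac ut\Bigr)\,\zeta\Bigl(\frac{\sqrt n-\norm v}T\Bigr),\qquad H_s(u,v)=H(u,sv)\quad(0<s\le1).
\]
Then $0\le H\le t^2$, $\norm{\nabla_vH}\le t$ and $\norm{\nabla H}\le6t$. Also $\norm{\nabla^2H}_{\rm op}=\cO(1)$, because $\norm v\ge T$ wherever the last factor varies. For $\theta\in(0,1]$ and $w_0\in\R^n$, let
\[
\F_0(\nu)=\int\bigl(H_s-\langle w_0,v\rangle\bigr)\,\D\nu+\frac\theta2\Bigl\lVert\int v\,\D\nu\Bigr\rVert^2 .
\]
Assumptions~\ref{as:cvx} and~\ref{as:smooth} hold with $\beta=\cO(1)$. For any $w_0$, the proximal Gibbs measures are exactly
\[
\tau_{s,w}\propto\exp\bigl(-\tfrac12\norm x^2-H_s(x)+\langle w,v\rangle\bigr),\qquad w\in\R^n .
\]
So Assumption~\ref{as:lsi} holds with $\Cb=c(s):=\sup_w\CL(\tau_{s,w})\le e^{t^2}$.

\begin{lemma}\label{lem:barrier}
\begin{enumerate}
\item[(a)] $c(1)\le2$.
\item[(b)] Let $m\propto\exp\bigl(-\frac{u^2}2-H(u,v)-\frac{\norm v^2}{2\varsigma^2}-G(v)\bigr)$, where $G$ is $t$-Lipschitz and $0<\varsigma\le1-4T/\sqrt n$. Then $\CL(m)\ge e^{t^2/4}$.
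\end{enumerate}
\end{lemma}

\begin{proof}
(a) The gradient of $H$ vanishes unless $\sqrt n-\norm v\ge T$. Hence $\norm{\nabla H}\le\psi:=\frac6{250}(\sqrt n-\norm v)_+$. Under $\mathcal N((0,w),I_d)$, we have $\Var\norm v\le1$ and so $\E\norm v\ge\sqrt n-1$. Thus $\norm\psi_{L^2}\le12/250$. Proposition~\ref{prop:perturb}(a) gives $\CL(\tau_{1,w})\le(1-108/250)^{-1}\le2$.

(b) The log-density of the $v$-marginal differs from that of $\mathcal N(0,\varsigma^2I_n)$ by a $2t$-Lipschitz function. An $L$-Lipschitz perturbation of an $\alpha$-strongly convex potential moves the measure by at most $L/\alpha$ in $\W_\infty$~\cite[Corollary~2.4]{KMP}. Here this distance is at most $2t\le T$. Gaussian concentration then gives $m(\norm v>\sqrt n-2T)\le e^{-T^2/2}$.

Given any $v$ with $\norm v\le\sqrt n-2T$, the density of $u$ is proportional to $\exp(-u^2/2-t^2\chi(u/t))$. This function has integral at most $2e^{-t^2}$ over $|u|\le1$, and at least $te^{-t^2/2}$ over $t/2\le|u|\le t$. Hence $p:=m(|u|\le1)\le2e^{-t^2/2}$. The function $u$ clipped to $[-1,1]$ has mean zero by symmetry, variance at least $1-p$, and Dirichlet energy $p$. So $\CL(m)\ge(1-p)/p\ge e^{t^2/4}$.
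\end{proof}

We next compute the law of the first particle. With $\Sigma=\sum_{j\ge2}v^j$, let
\begin{equation}\label{eq:Psi}
\Psi(\xi)=\log\int\exp\Bigl(\langle\xi,\Sigma\rangle-\frac\theta{2N}\norm\Sigma^2-\sum_{j\ge2}\bigl(\tfrac12\norm{x^j}^2+H_s(x^j)\bigr)\Bigr)\,\D x^2\cdots\D x^N ,
\end{equation}
with $\Psi=0$ if $N=1$. Then
\begin{equation}\label{eq:marginal}
\mu^1(u,v)\propto\exp\Bigl(-\frac{u^2}2-H_s(u,v)-\Bigl(1+\frac\theta N\Bigr)\frac{\norm v^2}2+\langle w_0,v\rangle+\Psi\Bigl(w_0-\frac{\theta v}N\Bigr)\Bigr).
\end{equation}
Since $\CL(\mu^{1:N})\ge\CL(\mu^1)$, it suffices to bound the latter from below. Let $\omega=\theta\sqrt n/N$, where $\theta$ is a small universal constant to be chosen at the end.

\subsection{Few Particles: $\omega\ge32000$}

Take $s=1$, $w_0=0$ and $t=\omega/8000$, so that $T=\omega/32$. Put $\theta'=\theta(N-1)/N$. Integrate by parts in each $v^j$ in~\eqref{eq:Psi} and sum over $j$. Since $\norm{\nabla_vH}\le t$, we get
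\[
\norm{(1+\theta')\nabla\Psi(\xi)-(N-1)\xi}\le Nt .
\]
So~\eqref{eq:marginal} has the form in Lemma~\ref{lem:barrier}(b), with a $\theta t$-Lipschitz function $G$ and
\[
\varsigma^{-2}=1+\frac\theta{N(1+\theta')}\ge1+\frac\theta{2N}.
\]
As $(1+y)^{-1/2}\le1-y/4$ on $[0,1]$, we have $\varsigma\le1-\theta/(8N)=1-4T/\sqrt n$. Lemma~\ref{lem:barrier} gives $\Cb\le2$ and $\CL(\mu^1)/\Cb\ge\frac12e^{t^2/4}\ge e^{t^2/8}$. In this range, $t^2\gtrsim\omega+\omega^2$.

\subsection{Many Particles: $\omega<32000$}

Take $t=4$ and $T=1000$, and assume $\sqrt n\ge8T$. Let $q=(1+\theta/N)^{-1/2}\le e^{-\theta/(4N)}$. We first find a dilation $s$ at which $c$ changes quickly, and then show that $\mu^1$ behaves like the next dilation $qs$.

Let $K=\lceil32000/\omega\rceil\le64000/\omega$. Then $q^K\le e^{-8T/\sqrt n}\le1-4T/\sqrt n$. The contraction $(u,v)\mapsto(u,q^Kv)$ sends $\tau_{q^K,0}$ to a measure covered by Lemma~\ref{lem:barrier}(b). Hence $c(q^K)\ge e^4>e\,c(1)$. So there are $s\in\{1,q,\dots,q^{K-1}\}$ and $w\in\R^n$ with $\CL(\tau_{qs,w})\ge e^{1/K}c(s)$. We use this $s$ in $\F_0$, so that $\Cb=c(s)\le e^{16}$. The image of $\tau_{qs,w}$ under $(u,v)\mapsto(u,qv)$ is
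\[
\tau'\propto\exp\Bigl(-\frac{u^2}2-H_s(u,v)-\Bigl(1+\frac\theta N\Bigr)\frac{\norm v^2}2+\frac{\langle w,v\rangle}q\Bigr),
\qquad\text{and}\qquad\CL(\tau')\ge q^2e^{1/K}\,\Cb .
\]
By~\eqref{eq:marginal}, $\tau'=e^{-h}\mu^1$ for a function $h$ of $v$ with
\[
\nabla h(v)=w_0-\frac wq-\frac\theta N\nabla\Psi\Bigl(w_0-\frac{\theta v}N\Bigr).
\]

Put $C_0=2e^{16}$ and require $\theta\le1/(2C_0)$. Both $\mu^{1:N}$ and the Gibbs measure in~\eqref{eq:Psi} satisfy~\eqref{eq:oneside} with $\gamma=\theta/N$, as one sees by expanding the square. Their one-particle conditionals are bounded perturbations of Gaussians, with $\CL\le e^{16}$. By Proposition~\ref{prop:tensor}, both measures have $\CL\le C_0$. In particular $\CL(\mu^1)\le C_0$. Since $\nabla^2\Psi$ is the covariance of $\Sigma$, also $\norm{\nabla^2\Psi}_{\rm op}\le C_0N$.

Let $z=\E_{\tau'}v$. The map $w_0\mapsto w/q+\frac\theta N\nabla\Psi(w_0-\theta z/N)$ is a contraction. Choose $w_0$ to be its fixed point. Then $\nabla h(z)=0$, so
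\[
\norm{\nabla h(v)}\le b\norm{v-z},\qquad b=C_0\theta^2/N .
\]
Since $\CL(\tau')\le C_0$, we have $\norm{v-z}_{L^2(\tau')}\le\sqrt{C_0n}$. By~\eqref{eq:ti}, $\W_2(\tau',\mu^1)\le C_0b\sqrt{C_0n}\le\sqrt{C_0n}$. Thus both $b$ and $b\norm{v-z}_{L^2(\mu^1)}$ are $\cO(\theta\omega)$. Rescale space so that $\mu^1$ has log-Sobolev constant $1$. For small $\theta$, Proposition~\ref{prop:perturb}(a) then applies and gives $\CL(\tau')\le e^{\cO(\theta\omega)}\CL(\mu^1)$. Since $q^2\ge e^{-\theta/N}=e^{-\omega/\sqrt n}$,
\[
\log\frac{\CL(\mu^1)}{\Cb}\ge\omega\Bigl(\frac1{64000}-\frac1{\sqrt n}-\cO(\theta)\Bigr).
\]
Fix $\theta$ small and $d_0$ large. Then the right side is $\gtrsim\omega$, and $\omega\gtrsim\omega+\omega^2$ in this range.

In both ranges $\kappa=\beta\Cb=\cO(1)$ and $\omega\asymp\sqrt d/N$. This proves Theorem~\ref{thm:lower}. Corollary~\ref{cor:worst} follows by combining it with Theorem~\ref{thm:upper}(ii).\qed

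\section{Sampling Guarantees}

We prove Theorem~\ref{thm:sampling} in the normalization of Appendix~\ref{app:upper}. Write $\mu=\mu^{1:N}$, so that $\CL(\mu)\le2$. The symbol $\mathsf P$ denotes a fixed power of $Nd\kappa R/\varepsilon$, which may change from line to line.

\paragraph{The exact chain.}
Let $\nu_k$ be the law after $k$ exact updates. Convexity of $\KL$, the chain rule and Theorem~\ref{thm:upper}(i) give
\[
\KL(\nu_{k+1}\mm\mu)\le\KL(\nu_k\mm\mu)-\frac1N\mathsf D(\nu_k\mm\mu)\le\Bigl(1-\frac1{2N}\Bigr)\KL(\nu_k\mm\mu).
\]
Integration by parts gives $\E_\pi\nabla\delta\F(\pi,\cdot)=0$. Assumption~\ref{as:smooth} then yields $\norm{\nabla_iU(x)}\le3\kappa(\norm x+R)$. So $\KL(\nu_0\mm\mu)\le\FI(\nu_0\mm\mu)\le\mathsf P$. By Pinsker's inequality, $J=\cO(N\log\mathsf P)$ updates reach total variation distance $\varepsilon/3$. By~\eqref{eq:ti}, $\W_2(\nu_k,\nu_0)\le\mathsf P$ for all $k$. Markov's inequality and a union bound show that, with probability at least $1-\varepsilon/3$, all states up to time $J$ have norm at most $\mathsf P$.

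\paragraph{Implementing an update.}
We use~\cite[Theorem~3.4(1)]{CCDR} with exact gradients. Suppose that $m=e^{-V}$ has an $L$-Lipschitz gradient $\nabla V$ and $\CL(m)\le C$, and that the initial law $g$ has $\log(1+\chi^2(g\mm m))\le\Delta$. Then total variation accuracy $\varepsilon'$ costs $CL\sqrt d$ gradient evaluations, up to powers of $\log(d+\Delta+CL+1/\varepsilon')$.

At a state of norm at most $\mathsf P$, the conditional $m$ has $L=3\kappa$, $C=2$ and $\norm{\nabla V(0)}\le\mathsf P$. Take $g=\mathcal N(0,\frac1{2L}I_d)$ and let $c_0=\log(g/m)(0)$. Smoothness gives
\[
\sup\log\frac gm\le c_0+\norm{\nabla V(0)}^2,\qquad c_0-d\le\KL(g\mm m)\le\FI(g\mm m)\le\mathsf P .
\]
Hence $\Delta\le\mathsf P$, and accuracy $\varepsilon'=\varepsilon/(3J)$ costs $\widetilde\cO(\kappa\sqrt d)$ queries. Give every update this budget, and couple the implemented chain with the exact one step by step. They agree up to time $J$ with probability at least $1-2\varepsilon/3$. This proves the first claim.

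For the second claim, take $N=\lceil80\kappa d/\varepsilon^2\rceil$, run the algorithm with accuracy $\varepsilon/2$, and return the first particle. By~\eqref{eq:poc} and Pinsker's inequality, $\mu^1$ is within $\varepsilon/2$ of $\pi$.\qed

\end{document}
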